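\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{exam}{\bf Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\At}{\widetilde{\mathcal A}}
\newcommand{\PP}{\mathscr P}
\newcommand{\T}{\mathcal T}
\newcommand{\bu}{{\bf u}}
\newcommand{\ut}{\tilde{\bf u}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bw}{{\bf w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

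\title{A leapfrog shift-splitting iteration and its step-by-step optimality for three-by-three block saddle point problems with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the three-by-three block saddle point problem ({\it SPP}) whose two coupling blocks are perturbed by independent Gaussian noise, when only the unperturbed matrix is available for preconditioning. If the block sizes satisfy $p<m<n+p$, three trace equations single out a unique parameterized enhanced shift-splitting ({\it PESS}) preconditioner with positive scalar shifts, at every noise level. A scaled Frobenius norm $\rho$ of its inverse is always less than one. We propose a two-step iteration with this preconditioner. With high probability, its relative error in a block-weighted Euclidean norm after $k$ products with the noisy matrix is $(1+o(1))\rho^{k+1}$. Moreover, any method that uses $k$ rounds of $q$ products has, with high probability, at least $1-o(1)$ times this error, even if it is adaptive, randomized or differently preconditioned. These two results are proved in finite dimensions and involve no condition number. They require the stable rank of the scaled inverse preconditioner to be large compared with $q\,(k+(1-\rho)^{-1}\log\nu)^7$, where $\nu=n+m+p$. Finally, if $m-p$ and $n+p-m$ are proportional to $\nu$, the relative noise level is fixed and the bulk of the spectrum of the leading block is well conditioned, then $\rho$ stays away from one and the stable rank is proportional to $\nu$.
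\end{abstract}

\section{Introduction}
Linear systems with a three-by-three block saddle point structure occur in quadratic programming, constrained least squares and the discretization of Maxwell's equations. We consider them in the form \cite{HuangMa,Cao}
\begin{equation}\label{spp}
\A\bu=\bd,\qquad
\A=\begin{bmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{bmatrix},\qquad
\bu=\begin{bmatrix}x\\y\\z\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite ({\it SPD}), $B\in\R^{m\times n}$, $C\in\R^{p\times m}$ and $\bd\ne0$. We make no assumption on the ranks of $B$ and $C$. The value $p=0$, which gives the two-by-two block problem, is allowed.

Block diagonal preconditioners for \eqref{spp} were analyzed by Huang and Ma \cite{HuangMa}, and eigenvalue bounds for any number of blocks are given in \cite{BMPP}. Shift-splitting was introduced by Bai, Yin and Su \cite{BYS} and applied to \eqref{spp} by Cao \cite{Cao}. Ahmad and Khatun \cite{AK} unified several of its variants in the {\it PESS} preconditioner
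\begin{equation}\label{pess}
\PP_{PESS}=\Sigma+s\A,\qquad \Sigma=\diag(\Lambda_1,\Lambda_2,\Lambda_3),
\end{equation}
where $s>0$ and the $\Lambda_i$ are {\it SPD}. Their aim was a preconditioner that copes with the sensitivity of \eqref{spp}, and they tested this experimentally by adding Gaussian noise to $B$ and $C$.

Their work raises two questions: in what sense is shift-splitting robust, and which shifts are best? If the preconditioner is built from the very matrix that is to be inverted, the second question has a degenerate answer, since the iteration count is smallest as $\Sigma\to0$. Both questions become substantial when the preconditioner is built from $\A$ and the system to be solved is the noisy one,
\begin{equation}\label{noisy}
\At\ut=\bd,\qquad \At=\A+\Delta\A,\qquad
\Delta\A=\begin{bmatrix}0&\Delta B^T&0\\-\Delta B&0&-\Delta C^T\\0&\Delta C&0\end{bmatrix}.
\end{equation}
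Throughout, the entries of $\Delta B$ and $\Delta C$ are independent centered Gaussian variables with standard deviations $\sigma_B>0$ and $\sigma_C>0$, respectively, and $\bd$ is deterministic. The matrix $\A$ may be sparse and cheap to factorize, whereas the noisy blocks are dense. We therefore measure cost by products with $\At$. The noise may far exceed the distance from $\A$ to a singular matrix.

Several lines of work bear on this problem. Vettenburg and Vellekoop \cite{VV} showed that a shifted approximation of an accretive matrix yields a convergent iteration for any bounded discrepancy. Shifts are used to control hardware noise in \cite{SLKX}. For general linear systems, Derezi\'nski, Epperly and Meyer \cite{DEM} determined the worst-case number of products needed by randomized algorithms to within a factor of about four. Pedregosa and Scieur \cite{PS} found the polynomial methods that are best on average for a given spectral density. None of these results identifies the best preconditioner, or the best attainable error, for a given matrix $\A$.

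Our construction draws on random matrix theory and approximate message passing ({\it AMP}). The equations for our shifts are an instance of the matrix Dyson equation \cite{HRS,HLN}, taken at the real point zero, where the standard existence theory does not apply. The memory term of our iteration is an Onsager correction, and its analysis uses the conditioning technique of Bolthausen \cite{Bolt}; see also \cite{BM}. Asymptotic error formulas for {\it AMP} with nonseparable updates appear in \cite{BMN}, and a nonasymptotic theory for spiked models appears in \cite{LW}. The closest optimality results known to us are \cite{CMW,MW}. They show that {\it AMP} is asymptotically optimal for certain estimation problems, within a class of first order methods and for a fixed number of steps. Here the competing method is arbitrary, the number of steps may grow with the dimension, and the comparison is multiplicative, so it remains informative when the error is exponentially small.

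The contributions of the paper are the following.
\begin{itemize}
\item We give three trace equations for the shifts and prove that they have a positive solution if and only if $p<m<n+p$. The solution is unique, and an associated factor $\rho$ is less than one at every noise level.
\item We propose the leapfrog {\it PESS} iterative process. Provided that an effective rank $r$ of the inverse preconditioner satisfies the size condition \eqref{size}, its relative error in a weighted norm after $k$ products is $\rho^{k+1}$ up to a factor close to one, with high probability.
\item Under the same condition, this error is almost orthogonal to the output of any method that uses $k$ rounds of $q$ products. Hence no preconditioner built from $\A$, and no Krylov, block or randomized method, is appreciably more accurate. The case $k=0$ gives a formula for the sensitivity of the solution.
\item We bound $\rho$ and $r$ in terms of the block sizes, the relative noise level in $B$ and two quantiles of the spectrum of $A$. The bounds do not involve $C$, $\sigma_C$ or the condition numbers of $A$ and $B$.
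\end{itemize}

Section \ref{sec2} introduces the process and its shifts, and Section \ref{sec3} analyzes convergence. Optimality is proved in Section \ref{sec4}. Section \ref{sec5} bounds $\rho$ and $r$, Section \ref{sec6} contains two examples, and Section \ref{sec7} concludes.

\medskip
\noindent{\bf Notation.} We put $\nu=n+m+p$, $n_1=n+p-m$ and $n_2=m-p$, so that $n_1+n_2=n$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\kappa(\cdot)$ denote the Euclidean or spectral norm, the Frobenius norm and the spectral condition number. The blocks of $T\in\R^{\nu\times\nu}$ in the partition \eqref{spp} are $T_{xx},T_{xy},\dots,T_{zz}$. We also use the coarser partition $\R^\nu=E_1\oplus E_2$, where $E_1$ contains the coordinates $(x,z)$ and $E_2$ the coordinates $y$. Its blocks are $T_{11},\dots,T_{22}$, its orthogonal projectors are $\Pi_1,\Pi_2$, and $J=\Pi_1-\Pi_2$. The letter $c$ denotes an absolute constant that may change from line to line.

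\noindent{\bf Abbreviations.} {\it SPP}: saddle point problem; {\it SPD}: symmetric positive definite; {\it PESS}: parameterized enhanced shift-splitting; {\it AMP}: approximate message passing.

\section{The leapfrog \textit{PESS} iterative process and the preconditioner}\label{sec2}
If $p\le m\le n+p$, then $\At$ is almost surely nonsingular. Indeed, a null vector has $x^TAx=0$, so $x=0$. Then $y=0$ and $z=0$, because the perturbed versions of $[B\ \ C^T]$ and $C$ almost surely have full row rank.

We take $s=1$ and scalar shifts in \eqref{pess}, that is,
\[
\PP=\Sigma+\A,\qquad \Sigma=\diag(\alpha I,\beta I,\gamma I),\qquad \alpha,\beta,\gamma>0.
\]
The shifts are required to satisfy the \emph{trace equations}
\begin{equation}\label{trace}
\alpha=\sigma_B^2\tr(\PP^{-1})_{yy},\qquad
\beta=\sigma_B^2\tr(\PP^{-1})_{xx}+\sigma_C^2\tr(\PP^{-1})_{zz},\qquad
\gamma=\sigma_C^2\tr(\PP^{-1})_{yy}.
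\end{equation}
In the splitting $\At=\PP+\Delta\A-\Sigma$, we apply the three terms to three consecutive iterates.

\medskip
\noindent{\bf The leapfrog \textit{PESS} iterative process.} {\it Starting from $\bu_{-1}=0$ and $\bu_0=\PP^{-1}\bd$, compute
\begin{equation}\label{leap}
\PP\bu_{k+1}=\Sigma\bu_{k-1}-\Delta\A\,\bu_k+\bd,\qquad k=0,1,2,\dots.
\end{equation}}%
Algorithm \ref{alg} states the process in residual form. The iterate $\bu_k$ costs $k$ products with $\At$ and $k+1$ solves with $\PP$. The solves can be carried out by \cite[Algorithm 1]{AK}.

\begin{algorithm}[ht]
\caption{The leapfrog {\it PESS} process for $\At\ut=\bd$}\label{alg}
\begin{algorithmic}[1]
\State Solve \eqref{trace} for $\alpha,\beta,\gamma$ and factorize $\PP$.
\State Set $\bu_{-1}=0$ and $\bu_0=\PP^{-1}\bd$.
\State For $k=0,1,\dots$, set $\bu_{k+1}=\bu_k+\PP^{-1}\big(\bd-\At\bu_k-\Sigma(\bu_k-\bu_{k-1})\big)$.
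\end{algorithmic}
\end{algorithm}

We first show that step 1 is well defined. Equations \eqref{trace} force $\alpha=\lambda\sigma_B^2$ and $\gamma=\lambda\sigma_C^2$ for some $\lambda>0$. For arbitrary $\lambda,\beta>0$ and shifts of this form, let
\[
N=\Sigma^{1/2}\PP^{-1}\Sigma^{1/2}=(I+\widehat\A)^{-1}.
\]
Here $\widehat\A$ has the form \eqref{spp} with the blocks
\[
\widehat A=\frac{A}{\lambda\sigma_B^2},\qquad
\widehat B=\frac{B}{\sigma_B\sqrt{\lambda\beta}},\qquad
\widehat C=\frac{C}{\sigma_C\sqrt{\lambda\beta}}.
\]
Define
\[
t_1=\tr N_{11},\qquad t_2=\tr N_{22},\qquad
h=\big\|\widehat A^{1/2}[N_{xx}\ \ N_{xy}\ \ N_{xz}]\big\|_F^2>0.
\]
Then \eqref{trace} is equivalent to
\begin{equation}\label{trace2}
t_1=t_2=\lambda\beta.
\end{equation}

\begin{lemma}\label{lem:id}
For all $\lambda,\beta>0$, we have $N^T=JNJ$ and $\|N\|\le1$, the blocks $N_{11}$ and $N_{22}$ are SPD, and
\begin{equation}\label{energy}
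t_1+t_2=\|N\|_F^2+h.
\end{equation}
If $t_1=t_2=t$, then $t\le m$ and
\begin{equation}\label{index}
n_1=\tr(\widehat AN_{xx}),\qquad
n_2=\tr N_{xx}+\tr\big(\widehat B(I+\widehat A)^{-1}\widehat B^TN_{yy}\big).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $J(I+\widehat\A)$ is symmetric, so $N^T=JNJ$. Thus $N_{11}$ and $N_{22}$ are symmetric and $N_{12}=-N_{21}^T$. Moreover,
\[
\tfrac12(N+N^T)=N^T\diag(I+\widehat A,I,I)\,N.
\]
This gives $\|N\|\le1$, the definiteness of the diagonal blocks, and \eqref{energy}. In particular, $t_2\le m$.

Let $D=[\widehat B\ \ \widehat C^T]$. The traces of the two diagonal blocks of $(I+\widehat\A)N=I$ give
\[
t_1+\tr(\widehat AN_{xx})+\tr(D^TN_{21})=n+p,\qquad t_2+\tr(D^TN_{21})=m.
\]
Subtraction proves the first identity in \eqref{index}. The $xx$ and $xy$ blocks of the same equation are
\begin{equation}\label{row}
I-\widehat AN_{xx}=N_{xx}-\widehat B^TN_{xy}^T,\qquad
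N_{xy}=-(I+\widehat A)^{-1}\widehat B^TN_{yy}.
\end{equation}
Taking the trace of the first and inserting the second proves the remaining identity.
\end{proof}

\begin{theorem}\label{thm:shifts}
Let $A$ be SPD, let $B$ and $C$ be arbitrary, and let $\sigma_B,\sigma_C>0$. The equations \eqref{trace} have a positive solution if and only if
\begin{equation}\label{dim}
p<m<n+p.
\end{equation}
In that case the positive solution is unique.
\end{theorem}
\begin{proof}
Both right-hand sides in \eqref{index} are positive, so \eqref{dim} is necessary.

Assume \eqref{dim}. Write $\lambda=e^{a+b}$, $\beta=e^{a-b}$ and $\Phi(a,b)=\log\det\PP$. Since $\partial_a\Sigma=\Sigma$ and $\partial_b\Sigma=J\Sigma$, Lemma \ref{lem:id} gives
\[
\Phi_a=t_1+t_2,\qquad \Phi_b=t_1-t_2,\qquad \Phi_{bb}=\tr N-\tr(JNJN)=h>0,
\]
\[
\Phi_{aa}=\tr N-\tr N^2\le\tr N+\|N\|_F^2<2\Phi_a.
\]
The symmetric part of $\A$ is positive semidefinite, so all principal minors of $\A$ are nonnegative. Expanding $\det(\Sigma+\A)$ in these minors and keeping two terms yields
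\[
\det\PP\ge\alpha^n\beta^m\gamma^p+\beta^m\gamma^p\det A.
\]
For fixed $a$, these terms are positive multiples of $e^{n_1b}$ and $e^{-n_2b}$. Hence $\Phi(a,\cdot)$ is coercive and strictly convex. It has a unique critical point $b(a)$, which is smooth in $a$ by the implicit function theorem. This is the only $b$ for which $t_1=t_2$, and we call the common value $t(a)$.

The function $\psi(a)=\Phi(a,b(a))$ satisfies $\psi'=2t$ and $\psi''=\Phi_{aa}-\Phi_{ab}^2/\Phi_{bb}<2\psi'$. Therefore $t/(\lambda\beta)=t(a)e^{-2a}$ is strictly decreasing. It tends to $0$ as $a\to\infty$, since $t\le m$. With $S=BA^{-1}B^T$, the identities \eqref{index} give $n_1\le t\|A\|/(\lambda\sigma_B^2)$ and $n_2\le t(1+\|S\|/\beta)$. Thus
\[
\frac{t}{\lambda\beta}\ge\max\left\{\frac{n_1\sigma_B^2}{\beta\|A\|},\ \frac{n_2}{\lambda\beta+\lambda\|S\|}\right\}.
\]
As $\min\{\lambda,\beta\}\le e^a$, the right-hand side tends to infinity when $a\to-\infty$. Hence \eqref{trace2} has exactly one solution.
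\end{proof}

\begin{remark}
The proof gives a rule for parameter selection. The function $t_1-t_2$ is increasing in $b$ and $t(a)e^{-2a}$ is decreasing in $a$, so two nested bisections find the shifts. They depend neither on $\bd$ nor on the realization of the noise.
\end{remark}

From now on, \eqref{dim} is assumed, $\Sigma$ solves \eqref{trace}, and $t$ is the common value in \eqref{trace2}. For $\omega>0$, let
\[
\Omega=\diag(\omega\sigma_BI,\ \omega^{-1}I,\ \omega\sigma_CI),\qquad G=\Omega\PP^{-1}\Omega.
\]
The blocks $G_{11}$ and $G_{22}$ are proportional to $\omega^2$ and $\omega^{-2}$, while $G_{12}=-G_{21}^T$ does not depend on $\omega$. Thus $\|G\|_F$ has a unique minimizer $\omega$, characterized by $\|G_{11}\|_F=\|G_{22}\|_F$.

\begin{definition}\label{def:rho}
With this value of $\omega$, the convergence factor, the effective rank and the weighted inner product are
\[
\rho=\frac{\|G\|_F}{\sqrt2},\qquad r=\frac{\rho^2}{\|G\|^2},\qquad
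\langle\bu,\bw\rangle_\Omega=\bu^T\Omega^2\bw.
\]
The corresponding norm is denoted by $\|\cdot\|_\Omega$.
\end{definition}

The number $2r$ is the stable rank of $G$. The choice of $\omega$ implies
\begin{equation}\label{balance}
\|G\Pi_1\|_F=\|G\Pi_2\|_F=\|\Pi_1G\|_F=\|\Pi_2G\|_F=\rho.
\end{equation}

\begin{proposition}\label{prop:rho}
At all noise levels,
\[
0<\rho^2=\frac{\|N_{12}\|_F^2+\|N_{11}\|_F\|N_{22}\|_F}{t}\le1-\frac{h}{2t}<1,
\qquad \frac{t^2}{n+p}\le r\le m.
\]
\end{proposition}
\begin{proof}
Since $\lambda\beta=t$, we have $G=t^{-1/2}XNX$ with $X=\xi\Pi_1+\xi^{-1}\Pi_2$ and $\xi=\omega(\beta/\lambda)^{1/4}$. The choice of $\omega$ means that $\xi^4=\|N_{22}\|_F/\|N_{11}\|_F$, which gives the formula for $\rho^2$. Consequently, $\rho^2\le\|N\|_F^2/(2t)=1-h/(2t)$ by \eqref{energy}.

From $\|N\|\le1$ we get $\|G\|^2\le\max\{\xi^4,\xi^{-4}\}/t$. Hence
\[
r\ge\min\{\|N_{11}\|_F^2,\|N_{22}\|_F^2\}\ge\frac{t^2}{n+p},
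\]
because both blocks have trace $t$ and order at most $n+p$. Finally, $\rho^2=\|G\Pi_2\|_F^2\le m\|G\|^2$.
\end{proof}

\section{Convergence analysis of the leapfrog \textit{PESS} iterative process}\label{sec3}
We begin by normalizing the process. Put
\[
W=\Omega^{-1}\Delta\A\,\Omega^{-1},\qquad \Gamma=G/\rho,\qquad \Theta=\Omega^{-1}\Sigma\Omega^{-1}/\rho.
\]
The matrix $W$ is skew-symmetric, $W_{11}=0$, $W_{22}=0$, and $W_{12}$ has independent standard Gaussian entries. By \eqref{balance} and \eqref{trace},
\begin{equation}\label{normal}
\|\Gamma\Pi_a\|_F=\|\Pi_a\Gamma\|_F=1\quad(a=1,2),\qquad \|\Gamma\|=r^{-1/2},\qquad
\Theta=(\tr\Gamma_{22})\Pi_1+(\tr\Gamma_{11})\Pi_2.
\end{equation}
Define $v_j$ for $j\ge0$ by $\Omega(\bu_j-\bu_{j-1})=\rho^jv_j$. Then $v_0=\Omega\PP^{-1}\bd$, and taking differences in \eqref{leap} gives
\begin{equation}\label{rec}
v_{j+1}=\Gamma(\Theta v_{j-1}-Wv_j)\quad(j\ge0),\qquad v_{-1}=0.
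\end{equation}
We shall show that the $v_j$ have nearly equal lengths, and that $v_j$ is nearly orthogonal to any vector computed with fewer than $j$ rounds of products. Two standard estimates are needed.

\begin{lemma}\label{lem:conc}
Let $M\ge1$. Each of the following holds with probability at least $1-e^{-3M}$.
\begin{enumerate}
\item[$(1)$] If $H\in\R^{\nu\times M}$ has independent centered Gaussian columns with covariance matrices at most $I$, and $T\in\R^{\nu\times\nu}$ is fixed, then
\[
\|H^TTH-\mathbb E\,H^TTH\|\le c\big(\sqrt M\|T\|_F+M\|T\|\big).
\]
\item[$(2)$] A matrix with such columns, having at most $M$ rows and at most $M$ columns, has norm at most $c\sqrt M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Hanson--Wright inequality \cite{RV} states that, for a standard Gaussian vector $g$, a fixed matrix $Q$ and $\theta>0$,
\[
\mathbb P\big\{|g^TQg-\tr Q|>c(\sqrt\theta\|Q\|_F+\theta\|Q\|)\big\}\le2e^{-\theta}.
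\]
For unit vectors $a,b\in\R^M$, the number $a^TH^TTHb$ is such a quadratic form, with $\|Q\|_F\le\|ab^T\otimes T\|_F=\|T\|_F$ and $\|Q\|\le\|T\|$. The unit sphere of $\R^M$ has a $1/4$-net with at most $9^M$ points, and the norm of a matrix is at most twice the maximum of its bilinear form on such nets. A union bound with $\theta=9M$ proves (1). The same net argument proves (2), where each value of the bilinear form is a centered Gaussian variable of variance at most one.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0\ge1$ with the following property. Let $K,q\ge1$ be integers, let $M=2(q+1)K$, and suppose that
\[
\delta:=c_0K^2\sqrt{M/r}\le\tfrac14.
\]
Let $v_0$ be a fixed unit vector and define $v_j$ by \eqref{rec}. In round $j=1,\dots,K$, multiply $W$ by $v_{j-1}$ and by $q$ further vectors, which are measurable functions of the results of earlier rounds. Let $\mathcal S_j$ be the span of all vectors submitted in rounds $1,\dots,j$, with $\mathcal S_0=\{0\}$. Then, with probability at least $1-e^{-M}$,
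\[
\big|\|v_j\|-1\big|\le\delta\quad\text{and}\quad |v_j^Tw|\le\delta\|w\|
\qquad\text{for all }0\le j\le K\text{ and }w\in\mathcal S_j.
\]
\end{lemma}
\begin{proof}
{\it Step 1: an adapted basis.} Split each submitted vector into its components in $E_1$ and $E_2$, and apply the Gram--Schmidt process in the order of submission. If a component gives no new direction, choose a new unit vector in the same space $E_a$ by a fixed rule. There is room for this because $M\le r\le m<n+p$. We obtain orthonormal vectors $e_1,\dots,e_M$, with $e_i\in E_1$ for odd $i$ and $e_i\in E_2$ for even $i$.

Let $U=[e_1,\dots,e_M]$ and let $P_i$ be the orthogonal projector onto the span of $e_1,\dots,e_i$. Put $\mu_j=2(q+1)j$ and $R_j=P_{\mu_j}$, with $R_0=0$. Then $\mathcal S_j\subset\ran R_j$, and $e_1,\dots,e_{\mu_j}$ are determined by the vectors $We_i$ with $i\le\mu_{j-1}$.

Define
\[
f_i=(I-P_{i-1})We_i,\qquad F=[f_1,\dots,f_M],\qquad L=FU^T.
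\]
For $l<i$, skew-symmetry gives $e_l^TWe_i=-f_l^Te_i$, while $f_l^Te_i=0$ for $l\ge i$. Thus $We_i=f_i-\sum_le_lf_l^Te_i$, that is,
\begin{equation}\label{LL}
Wv=(L-L^T)v\qquad(v\in\ran U).
\end{equation}

{\it Step 2: independent Gaussian vectors.} Let $E^{(i)}$ be the space $E_1$ or $E_2$ that does not contain $e_i$. Conditionally on $We_1,\dots,We_{i-1}$, the compression of $W$ to $\ker P_{i-1}$ is again a matrix of the same type: its off-diagonal block has independent standard Gaussian entries in orthonormal bases of $E_1\cap\ker P_{i-1}$ and $E_2\cap\ker P_{i-1}$. This follows by induction. By orthogonal invariance, $e_i$ may be taken as a basis vector, and then $We_i$ reveals just one row or column of that block. In particular, $f_i$ is conditionally a standard Gaussian vector in $E^{(i)}\cap\ker P_{i-1}$.

Let $\Xi\in\R^{M\times M}$ be independent of $W$. Its entries $\Xi_{li}$ are independent standard Gaussian variables when $i-l$ is positive and odd, and are zero otherwise. Put $H=F+U\Xi$. Let $\mathcal F_i$ be the $\sigma$-field generated by $We_1,\dots,We_i$ and the first $i$ columns of $\Xi$. Column $i$ of $H$ is $\mathcal F_i$-measurable and, conditionally on $\mathcal F_{i-1}$, is a standard Gaussian vector in the fixed space $E^{(i)}$. Hence the columns of $H$ are independent, and those with index greater than $i$ are independent of $\mathcal F_i$. By \eqref{normal},
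\[
\mathbb E\,H^T\Gamma^T\Gamma H=\mathbb E\,H^T\Gamma\Gamma^TH=I,\qquad
\mathbb E\,H^T\Gamma H=U^T\Theta U,
\]
where $U^T\Theta U$ is a deterministic diagonal matrix. The last identity is the reason for imposing the trace equations.

{\it Step 3: norm estimates.} Apply Lemma \ref{lem:conc}(1) with $T=\Gamma^T\Gamma$, $\Gamma\Gamma^T$ and $\Gamma$. The first two matrices have Frobenius norm at most $\sqrt{2/r}$ and norm $1/r$. Since $M\le r$, all singular values of $\Gamma H$ and $\Gamma^TH$ are within $c\sqrt{M/r}$ of $1$, and
\[
\|H^T\Gamma H-U^T\Theta U\|\le c\sqrt M.
\]
Lemma \ref{lem:conc}(2) gives $\|\Xi\|\le c\sqrt M$ and $\|v_0^TH\|\le c\sqrt M$. For $1\le j\le K$, let $U'$ consist of the first $\mu_j$ columns of $U$, and let $H'$ consist of the columns of $H$ with index greater than $\mu_{j-1}$. Then $U'$ is $\mathcal F_{\mu_{j-1}}$-measurable and $H'$ is independent of $\mathcal F_{\mu_{j-1}}$. Applied conditionally, Lemma \ref{lem:conc}(2) gives $\|U'^T\Gamma H'\|\le c\sqrt{M/r}$.

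These $K+5$ estimates hold together with probability at least $1-(K+5)e^{-3M}\ge1-e^{-M}$. We transfer them to $F=H-U\Xi$, using $\|\Gamma\|\,\|U\Xi\|\le c\sqrt{M/r}$ and
\[
F^T\Gamma F-H^T\Gamma H=-\Xi^TU^T\Gamma F-H^T\Gamma U\Xi.
\]
With $\epsilon=c_*\sqrt{M/r}$ for an absolute constant $c_*\ge1$, we obtain, for $v\in\ran U$ and $0\le j<K$,
\begin{gather}
\big|\|\Gamma Lv\|-\|v\|\big|\le\epsilon\|v\|,\qquad \|L^T\Gamma\|\le1+\epsilon,\qquad
\|R_{j+1}\Gamma L(I-R_j)\|\le\epsilon,\label{est1}\\
\|(\Theta-L^T\Gamma L)v\|\le\epsilon\sqrt r\,\|v\|,\qquad \|L^Tv_0\|\le\epsilon\sqrt r.\label{est2}
\end{gather}
In \eqref{est2} we used that $\ran U$ is invariant under $\Theta$. Set $c_0=6c_*$, so that $\delta=6K^2\epsilon$.

{\it Step 4: the recurrence.} Let $\zeta_j=\Theta v_{j-1}+L^Tv_j$. For $j<K$ we have $v_j\in\ran U$, so \eqref{rec} and \eqref{LL} give
\[
v_{j+1}=-\Gamma Lv_j+\Gamma\zeta_j,\qquad
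\zeta_{j+1}=(\Theta-L^T\Gamma L)v_j+L^T\Gamma\zeta_j.
\]
Write $z_j=\|\zeta_j\|/\sqrt r$ and $\pi_j=\|R_jv_j\|$. Then $z_0\le\epsilon$ and $\pi_0=0$. From \eqref{est1} and \eqref{est2},
\begin{align*}
z_{j+1}&\le(1+\epsilon)z_j+\epsilon\|v_j\|,\\
\big|\|v_{j+1}\|-\|v_j\|\big|&\le\epsilon\|v_j\|+z_j,\\
\pi_{j+1}&\le(1+\epsilon)\pi_j+\epsilon\|v_j\|+z_j,
\end{align*}
where the last line uses $v_j=R_jv_j+(I-R_j)v_j$.

Since $K\epsilon\le1/24$, we have $(1+\epsilon)^K\le6/5$. Suppose that $j<K$ and $\|v_i\|\le2$ for all $i\le j$. The first inequality gives $z_i\le\frac65(2i+1)\epsilon\le3K\epsilon$, and hence $\epsilon\|v_i\|+z_i\le5K\epsilon$, for $i\le j$. The other two inequalities then give
\[
\big|\|v_{j+1}\|-1\big|\le5K^2\epsilon\le\delta,\qquad \pi_{j+1}\le6K^2\epsilon=\delta.
\]
In particular $\|v_{j+1}\|\le2$, so induction applies. The lemma follows from $\mathcal S_j\subset\ran R_j$.
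\end{proof}

The companion matrix of \eqref{rec} is
\[
\T=\begin{bmatrix}-\Gamma W&\Gamma\Theta\\I&0\end{bmatrix}.
\]
For arbitrary initial vectors, the scaled errors $\rho^{-k}\Omega(\bu_k-\ut)$ obey the recurrence in \eqref{rec}. Hence the iteration matrix of \eqref{leap} is similar to $\rho\T$.

\begin{theorem}\label{thm:conv}
Let $K\ge1$ be an integer with $r\ge64c_0^2K^5$. With probability at least $1-\nu e^{-4K}$,
\begin{equation}\label{powers}
\|\T^j\|\le(8\nu)^{1+j/K}\qquad\text{for all }j\ge0.
\end{equation}
On this event, the iteration matrix of \eqref{leap} has spectral radius at most $\rho\,(8\nu)^{1/K}$. If also $K>\log(8\nu)/(1-\rho)$, the process converges to the solution of \eqref{noisy} for every right-hand side and all initial vectors.
\end{theorem}
\begin{proof}
Write the solution of \eqref{rec} as $v_j=V_jv_0$, with $V_{-1}=0$ and $V_0=I$. Apply Lemma \ref{lem:key} with $q=1$ to each of the $\nu$ coordinate vectors. With the stated probability, $\|V_j\|\le\|V_j\|_F\le2\sqrt\nu$ for all $j\le K$. By induction,
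\[
\T^j=\begin{bmatrix}V_j&V_{j-1}\Gamma\Theta\\V_{j-1}&V_{j-2}\Gamma\Theta\end{bmatrix}\qquad(j\ge1).
\]
Since $r\ge1$, \eqref{normal} gives $\|\Gamma\|\le1$ and $\|\Theta\|\le\sqrt\nu$. Thus $\|\T^j\|\le8\nu$ for $j\le K$, and \eqref{powers} follows by submultiplicativity. The remaining claims follow from the spectral radius formula and $\rho\le e^{-(1-\rho)}$.
\end{proof}

\section{Optimality of the process and sensitivity of the solution}\label{sec4}
We compare the leapfrog process with all methods that learn about the noise through matrix-vector products.

\begin{definition}\label{def:method}
A $(k,q)$-method is given $\A$, $\sigma_B$, $\sigma_C$ and $\bd$. In each of $k$ rounds it submits $q$ vectors and receives their products with $\At$. It then returns a vector $\bw$. The submitted vectors and $\bw$ are arbitrary measurable functions of the earlier answers and of a random seed independent of the noise.
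\end{definition}

A product with $\At^T$, or with a single noisy block or its transpose, can be recovered from one product with $\At$. Thus the definition covers {\it GMRES}, its flexible and block versions, methods for the normal equations, and sketching methods, with any preconditioners computed from $\A$ and the earlier answers. A product that depends on the result of another belongs to a later round. The iterate $\bu_k$ is the output of a $(k,1)$-method.

\begin{theorem}\label{thm:main}
Let $A$ be SPD, let $B$ and $C$ be arbitrary, let $p<m<n+p$, and let $\sigma_B,\sigma_C>0$. Let $k\ge0$ and $q\ge1$ be integers and let $0<\eta<1$. Suppose that
\begin{equation}\label{size}
r\ge\frac{c_1\,q\,K^7}{\eta^2},\qquad\text{where}\quad K=k+\left\lceil\frac{6\log(8\nu)}{1-\rho}\right\rceil
\end{equation}
and $c_1=(200c_0)^2$ is an absolute constant. Fix $\bd\ne0$ and a $(k,q)$-method with output $\bw$. With probability at least $1-\nu^{-10}$, the leapfrog PESS process converges to $\ut$ and the following hold.
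\begin{enumerate}
\item[$(1)$] For $-1\le i\le k$, there is a number $\eta_i\in[-\eta,\eta]$ such that
\[
\|\ut-\bu_i\|_\Omega=(1+\eta_i)\,\frac{\rho^{i+1}}{\sqrt{1-\rho^2}}\,\|\PP^{-1}\bd\|_\Omega.
\]
\item[$(2)$] The error of $\bu_k$ is almost orthogonal to $\bw-\bu_k$:
\[
|\langle\ut-\bu_k,\ \bw-\bu_k\rangle_\Omega|\le\eta\,\|\ut-\bu_k\|_\Omega\,\|\bw-\bu_k\|_\Omega.
\]
The same inequality holds with $\bw$ in place of $\bw-\bu_k$.
\item[$(3)$] The error of the competing method satisfies
\[
\|\ut-\bw\|_\Omega^2\ge(1-\eta)\big(\|\ut-\bu_k\|_\Omega^2+\|\bw-\bu_k\|_\Omega^2\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By conditioning on the seed, we may assume that the method is deterministic. By scaling, we may assume that $\|v_0\|=\|\PP^{-1}\bd\|_\Omega=1$. Put $\tau=1/(1-\rho)$. Then $1\le\tau\le K$, and \eqref{size} with $r\le\nu$ gives $\tau/\eta\le\nu$.

Knowing $\At\bu$ is equivalent to knowing $W\Omega\bu$. We apply Lemma \ref{lem:key}, taking as the further vectors in rounds $1,\dots,k$ the vectors of the method, multiplied by $\Omega$. In round $k+1$ we submit $\Omega\bw$, and we fill all remaining places with zero vectors. By \eqref{size},
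\[
\delta\le2c_0\sqrt{qK^5/r}\le\frac{\eta}{100K},\qquad\text{so}\qquad\delta\tau\le\frac{\eta}{100}.
\]
Theorem \ref{thm:conv} also applies with this $K$. The two conclusions hold together except with probability at most $(\nu+1)e^{-4K}\le\nu^{-10}$. On this event the process converges, and
\[
\Omega(\ut-\bu_i)=\rho^{i+1}(y_i+y_i'),\qquad
y_i=\sum_{j=i+1}^K\rho^{j-i-1}v_j,\qquad y_i'=\sum_{j>K}\rho^{j-i-1}v_j.
\]

We first bound $y_i'$. Let $\rho_1=\rho(8\nu)^{1/K}$. The choice of $K$ gives $\rho_1\le e^{-1/(2\tau)}$, hence $1-\rho_1\ge1/(3\tau)$. It also gives $\rho^{K-k}\le(8\nu)^{-6}$. By \eqref{powers}, for $-1\le i\le k$,
\begin{equation}\label{tail}
\|y_i'\|\le\rho^{-k-1}\,8\nu\,\frac{\rho_1^{K+1}}{1-\rho_1}\le3\tau(8\nu)^3\rho^{K-k}\le\frac{3\tau}{(8\nu)^3}\le\frac{\eta}{100}.
\end{equation}

(1) If $l<j\le K$, then $v_l\in\mathcal S_j$. By Lemma \ref{lem:key}, every entry of the Gram matrix of $v_0,\dots,v_K$ is therefore within $3\delta$ of the corresponding entry of the identity. Hence
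\[
\left|\|y_i\|^2-\frac{1-\rho^{2(K-i)}}{1-\rho^2}\right|\le3\delta\tau^2.
\]
Since $1-\rho^2\le2/\tau$, it follows that
\[
\big|(1-\rho^2)\|y_i\|^2-1\big|\le6\delta\tau+\rho^{2(K-k)}\le\frac{7\eta}{100}.
\]
Together with \eqref{tail}, this gives $\big|\sqrt{1-\rho^2}\,\|y_i+y_i'\|-1\big|\le8\eta/100$. This proves (1) and shows that $\|y_k+y_k'\|\ge1/2$.

(2) Let $w\in\mathcal S_{k+1}$. Then $|v_j^Tw|\le\delta\|w\|$ for $k+1\le j\le K$, so
\[
|(y_k+y_k')^Tw|\le\Big(\delta\tau+\frac{\eta}{100}\Big)\|w\|\le\eta\,\|y_k+y_k'\|\,\|w\|.
\]
Both $\Omega\bw$ and $\Omega\bu_k=\sum_{j=0}^k\rho^jv_j$ belong to $\mathcal S_{k+1}$, which proves (2).

(3) Expand $\|(\ut-\bu_k)-(\bw-\bu_k)\|_\Omega^2$ and apply (2) to the cross term.
\end{proof}

Since $\bu_{-1}=0$, part (1) says that the relative error of $\bu_k$ is $\rho^{k+1}(1+\eta_k)/(1+\eta_{-1})$. Part (3) gives both optimality and approximate uniqueness: a method that nearly matches this error must return nearly the same vector. The next corollary transfers optimality to the Euclidean norm.

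\begin{corollary}\label{cor:euclid}
Suppose that \eqref{size} holds with $q+1$ in place of $q$. For each $(k,q)$-method, with probability at least $1-\nu^{-10}$,
\[
\|\ut-\bw\|^2\ge\big(1-\eta^2\kappa(\Omega)^2\big)\|\ut-\bu_k\|^2.
\]
\end{corollary}
\begin{proof}
The vector $\bu_k+\Omega^{-2}(\bw-\bu_k)$ is the output of a $(k,q+1)$-method. For this method, Theorem \ref{thm:main}(2) gives
\[
|(\ut-\bu_k)^T(\bw-\bu_k)|\le\eta\,\kappa(\Omega)\,\|\ut-\bu_k\|\,\|\bw-\bu_k\|.
\]
Expand $\|\ut-\bw\|^2$ and minimize the resulting lower bound over $\|\bw-\bu_k\|$.
\end{proof}

For $k=0$, the theorem says that no vector computed from the unperturbed data predicts $\ut$ appreciably better than $\PP^{-1}\bd$. This is a precise sense in which shift-splitting is robust. It also determines, in the weighted norm, the quantity measured in the sensitivity experiment of \cite{AK}.

\begin{corollary}\label{cor:sens}
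Let $\A$ be nonsingular, let $\bu=\A^{-1}\bd$, and let \eqref{size} hold with $k=0$ and $q=1$. With probability at least $1-\nu^{-10}$, the squared distance $\|\ut-\bu\|_\Omega^2$ lies between $(1-\eta)^3$ and $(1+\eta)^3$ times
\[
\|\PP^{-1}\Sigma\bu\|_\Omega^2+\frac{\rho^2}{1-\rho^2}\,\|\PP^{-1}\bd\|_\Omega^2.
\]
\end{corollary}
\begin{proof}
Apply parts (1) and (2) of Theorem \ref{thm:main} to $\bw=\bu$, noting that $\bu-\bu_0=\PP^{-1}\Sigma\bu$.
\end{proof}

\section{Bounds for the convergence factor and the effective rank}\label{sec5}
Condition \eqref{size} involves only $\A$, the noise levels and the chosen $k,q,\eta$. We now verify it for a broad class of problems. Let $a_1\le\dots\le a_n$ be the eigenvalues of $A$, and define
\begin{equation}\label{ups}
\kappa_\circ=\frac{a_{\,n-\lfloor n_1/2\rfloor}}{a_{\,1+\lfloor n_2/2\rfloor}},\qquad
\Upsilon=\frac{4mn}{n_1n_2}\sqrt{\kappa_\circ\left(1+\frac{\|B\|_F^2}{mn\,\sigma_B^2}\right)}.
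\end{equation}
Thus $\kappa_\circ$ is the condition number that remains after about half of the eigenvalues of $A$ have been removed from the two ends of its spectrum. The quotient $\|B\|_F^2/(mn\sigma_B^2)$ is the signal-to-noise ratio of $B$.

\begin{theorem}\label{thm:bounds}
Let $A$ be SPD and let $p<m<n+p$. For all $B$, $C$ and $\sigma_B,\sigma_C>0$,
\[
\rho\le1-\frac1{4\Upsilon},\qquad r\ge\frac{m^2}{16(n+p)\Upsilon^4}.
\]
\end{theorem}
\begin{proof}
Block elimination gives
\[
N_{xx}=\big(I+\widehat A+\widehat B^T(I+\widehat C^T\widehat C)^{-1}\widehat B\big)^{-1}.
\]
Hence $Y=\widehat A^{1/2}N_{xx}\widehat A^{1/2}$ has its eigenvalues in $[0,1]$. By \eqref{index}, $\tr Y=n_1$ and $\tr(I-Y)=n_2$.

Fix an orthonormal eigenbasis of $A$. Let $Q_+$ be the orthogonal projector that removes the eigenvectors of the $\lfloor n_1/2\rfloor$ largest eigenvalues, and let $Q_-$ remove those of the $\lfloor n_2/2\rfloor$ smallest. Let $a_+$ be the largest eigenvalue of $\widehat A$ on $\ran Q_+$ and $a_-$ the smallest on $\ran Q_-$, so that $a_+/a_-=\kappa_\circ$. With the Frobenius inner product, the Cauchy--Schwarz inequality gives
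\[
\frac{n_1}2\le\tr(Q_+Y)=\big\langle Q_+\widehat A^{1/2},\ \widehat A^{1/2}N_{xx}\big\rangle_F\le\sqrt{n\,a_+h}.
\]
In the same way, by the first identity in \eqref{row},
\[
\frac{n_2}2\le\tr\big(Q_-(I-Y)\big)
=\big\langle Q_-\widehat A^{-1/2}[I\ \ {-\widehat B^T}],\ \widehat A^{1/2}[N_{xx}\ \ N_{xy}]\big\rangle_F
\le\sqrt{\frac{(n+\|\widehat B\|_F^2)\,h}{a_-}}.
\]
Since $\lambda\beta=t\le m$, we have $n+\|\widehat B\|_F^2\le(mn+\|B\|_F^2/\sigma_B^2)/t$. Multiplying the two inequalities therefore yields
\[
\sqrt{mt}\le\Upsilon h.
\]
As $t\le m$, this implies $h/t\ge1/\Upsilon$. Proposition \ref{prop:rho} then gives $1-\rho\ge(1-\rho^2)/2\ge1/(4\Upsilon)$. As $h\le2t$ by \eqref{energy}, it also implies $t\ge m/(4\Upsilon^2)$. The bound for $r$ follows from $r\ge t^2/(n+p)$.
\end{proof}

\begin{corollary}\label{cor:family}
Consider a sequence of problems \eqref{noisy} satisfying \eqref{dim}, in which $\nu\to\infty$ while $\nu/m$ and $\Upsilon$ remain bounded. Then $\rho$ is bounded away from one. Let $k$ and $q$ satisfy $q(k+\log\nu)^7=o(\nu)$, and let $\bw$ be the output of any $(k,q)$-method. With probability tending to one, the leapfrog PESS process converges and
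\[
\frac{\|\ut-\bu_k\|_\Omega}{\|\ut\|_\Omega}=(1+o(1))\rho^{k+1},\qquad
\frac{\|\ut-\bw\|_\Omega}{\|\ut\|_\Omega}\ge(1-o(1))\rho^{k+1}.
\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:bounds}, $1/(1-\rho)$ and $\nu/r$ are bounded. Thus $K=O(k+\log\nu)$, and \eqref{size} holds with some $\eta\to0$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
For $1\le k=O(\log\nu)$, the restriction on $q$ is sharp up to logarithmic factors, because a $(1,\nu)$-method can read $\At$ and solve \eqref{noisy} exactly. Within this restriction, processing $q$ vectors per round gains only a factor $1-o(1)$ over the single vector of the leapfrog process.
\end{remark}

\section{Examples}\label{sec6}
The following examples are worked out analytically. We report no numerical experiments.

\begin{exam}\label{ex1}
{\bf Problem formulation:} Let $B=0$ and $C=0$. Then $\A$ is singular and the coupling blocks of $\At$ are purely random.

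\noindent{\bf Parameter selection:} Here $N=\diag(\alpha(\alpha I+A)^{-1},I,I)$ and $t=m$. Equations \eqref{trace2} and Proposition \ref{prop:rho} become
\[
\sum_{i=1}^n\frac{\alpha}{\alpha+a_i}=m-p,\qquad \beta=\frac{m\sigma_B^2}{\alpha},\qquad
\gamma=\frac{\alpha\sigma_C^2}{\sigma_B^2},\qquad
\rho^4=1-\frac1m\sum_{i=1}^n\frac{\alpha a_i}{(\alpha+a_i)^2}.
\]

\noindent{\bf Discussion:} For $A=I$ we obtain $\rho^4=1-n_1n_2/(mn)$. If also $p=0$, two rounds reduce the error by $\sqrt{m/n}$. This is the known optimal polynomial rate for Wishart matrices \cite{PS}.

Next let $n_1=n_2=n/2$, and let $A$ have the eigenvalues $1$ and $\kappa\ge1$, each with multiplicity $n/2$. Then $\alpha=\sqrt\kappa$, $\Upsilon=16m\sqrt\kappa/n$, and
\[
1-\rho\le1-\rho^4=\frac{n\sqrt\kappa}{m(1+\sqrt\kappa)^2}\le\frac{16}{\Upsilon}.
\]
On this family, the bound for $1-\rho$ in Theorem \ref{thm:bounds} is sharp up to an absolute constant.
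\end{exam}

\begin{exam}\label{ex2}
{\bf Problem formulation:} Let $T=\mathrm{tridiag}(-1,2,-1)\in\R^{l\times l}$ and
\[
A=\diag(I\otimes T+T\otimes I,\ I\otimes T+T\otimes I).
\]
Up to a scalar factor, this is the leading block of the first test problem in \cite{AK}. Thus $n=2l^2$. Let $m=l^2$ and $p\le l^2/2$, and let $B\ne0$, $C$ and $\sigma_C>0$ be arbitrary. Fix a relative noise level $\chi>0$ and take $\sigma_B=\chi\|B\|_F/\sqrt{mn}$.

\noindent{\bf Spectral bounds:} The eigenvalues of $A$, each counted twice, are
\[
4\sin^2\frac{i\pi}{2(l+1)}+4\sin^2\frac{j\pi}{2(l+1)}\in\left[\frac{4(i^2+j^2)}{(l+1)^2},\ 8\right],\qquad 1\le i,j\le l.
\]
An eigenvalue below $1/8$ requires $i^2+j^2<l^2/8$, so there are at most $\pi l^2/16<n_2/2$ of them. Hence $\kappa_\circ\le64$ and $\Upsilon\le128\sqrt{1+\chi^{-2}}$.

\noindent{\bf Discussion:} Corollary \ref{cor:family} applies as $l\to\infty$. The convergence factor is bounded away from one independently of the mesh, and the process is asymptotically optimal. This holds although $\kappa(A)$ grows like $l^2$ and $B$ and $C$ may be rank deficient.
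\end{exam}

\section{Conclusion}\label{sec7}
For three-by-three block {\it SPPs} with $p<m<n+p$ and Gaussian noise in the coupling blocks, the trace equations select a unique {\it PESS} preconditioner with scalar shifts. Under the size condition \eqref{size}, and with high probability, this preconditioner gives a nearly best prediction of the noisy solution. The leapfrog process built on it is then nearly optimal after each product, among all matrix-vector methods with the same number of rounds. A single number $\rho<1$ measures both the unpredictable part of the solution and the best convergence factor.

The results have three limitations. First, they concern dense Gaussian noise and exact arithmetic; sparse or non-Gaussian perturbations are not treated. Second, the constant and the exponent in \eqref{size} have not been optimized, and optimality is not claimed when $r$ is small. Third, Theorem \ref{thm:shifts} rules out positive solutions of the trace equations when $C$ is square, and Theorem \ref{thm:bounds} weakens when $C$ is nearly square. In particular, Corollary \ref{cor:family} does not cover the first two test problems of \cite{AK}, in which $m-p\le2$.

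\end{document}
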